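# A Sharp Threshold for the Number of Recoverable Subgroups in Generalized Heterogeneous Functional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of physical activity on health may differ between subgroups of a population. Large mobile health studies record a whole activity curve for each subject, but often only one outcome, which may be binary. This raises two questions: how many subgroups can such data resolve, and how much accuracy is lost because memberships are unobserved? We determine the polynomial exponents in both, for functional logistic and Gaussian regression with subgroup coefficient functions drawn from a Gaussian process. With $n$ subjects, $K$ subgroups and spectral decay exponent $\gamma$, the threshold is $K=n^{1/(\gamma+1)}$. Below it, a procedure that is not told $K$ finds $K$ exactly and recovers every coefficient function. Its error is that of an ordinary functional regression with $n/K^{\gamma+1}$ subjects, and no method does better, up to factors $n^{o(1)}$. Above the threshold, no test can distinguish the coefficient function of a typical subgroup from an independent draw that played no part in generating the data. The exponents are the same for binary and Gaussian outcomes.

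## 1 Introduction

Wearable devices make it possible to relate the timing of physical activity to disease in very large cohorts. One coefficient function is unlikely to describe every participant. Sun, Zhao and Xue (2026) therefore introduced a generalized heterogeneous functional model, with one coefficient function for each latent subgroup. They applied it to a single dementia indicator for each of about 96,000 UK Biobank participants. Their aim was to use a large cohort to find the subgroups and their effects without fixing the number of subgroups beforehand.

Existing theory does not say how far this aim can be met. The analysis of Sun, Zhao and Xue keeps the number of subgroups bounded and states consistency without a rate. Functional mixture regression (Yao, Fu and Lee, 2011) also works with a fixed number of components. Oracle results for pairwise fusion (Ma and Huang, 2017; Sun, Liu and Wang, 2022) show that a good local minimizer exists, which does not show that the data can single it out. Recent likelihood theory for mixtures of linear and logistic regressions concerns finite-dimensional covariates (Jiang and Guntuboyina, 2021; Li, Zhang and Bing, 2026).

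The general theory of mixtures points in two directions. In the worst case, the required sample size is exponential in the number of components (Moitra and Valiant, 2010; Heinrich and Kahn, 2018). In fixed dimension, superpolynomial lower bounds persist for randomly placed components (Anderson et al., 2014). In high dimension, generic components can be learned from polynomially many observations (Anderson et al., 2014; Bhaskara et al., 2014), and related specialization transitions occur in two-layer networks (Aubin et al., 2018; Nguyen and Barbier, 2026). Functional data lie between these cases: there are infinitely many directions, but their strength decays quickly. We know of no earlier result that determines the number of recoverable subgroups in this setting.

In this paper, we obtain matching upper and lower bounds. Our contributions are as follows. First, one binary outcome per subject is enough to recover a number of subgroups that grows as a power of $n$, and we find the exact power. Second, we find the optimal estimation rate throughout the recoverable range. Observed memberships would give about $n/K$ subjects per subgroup, and hiding them divides this number by $K^{\gamma}$. Third, we bound the total information that a cohort carries about its subgroups. This bound applies to every method, including those based on fusion or pre-clustering.

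Section 2 describes the model and the estimator. Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the Supplementary Materials.

## 2 Methodology

In this section, we specify the model, the two outcome types, and an estimator that does not need the number of subgroups.

### 2.1 Generalized Heterogeneous Functional Model

Subject $i$ has a covariate $X_i\in L^2[0,1]$, an outcome $Y_i$, and an unobserved label $S_i$. The label is independent of $X_i$, with $\Pr(S_i=k)=\pi_k$ for $k=1,\dots,K$. Given $X_i$ and $S_i=k$, the outcome has density $p(y\mid\eta_{ik})$, where

$$
\eta_{ik}=\alpha+\int_0^1X_i(t)\beta_k(t)\,dt .
$$

The parameter is $\omega=(K,\alpha,\pi,\beta_1,\dots,\beta_K)$. Given $\omega$, the subjects are independent and identically distributed (i.i.d.), and the law of $X_i$ does not depend on $\omega$. We observe $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$.

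The worst-case results cited above call for a notion of generic subgroups. We treat $\beta_1,\dots,\beta_K$ as functional random effects, drawn independently from a Gaussian process $N(0,\Gamma)$. No separation between them is imposed.

### 2.2 Logistic and Gaussian Outcomes

In the **logistic model**, $p(y\mid\eta)=e^{y\eta}/(1+e^\eta)$ for $y\in\{0,1\}$. In the **Gaussian model**, $p(\cdot\mid\eta)$ is the $N(\eta,1)$ density. In both cases we write $F(\eta)=\Pr(Y>0\mid\eta)$, which is the logistic or the normal distribution function.

Our target is $\omega$, and not the individual labels. In the logistic model, a rule that knows $\omega$ and $X_i$ can name only two labels as $Y_i$ varies. It is therefore correct with probability at most $2\max_k\pi_k$.

### 2.3 Estimation with an Unknown Number of Subgroups

We use a mixture with a prior on the number of components (Richardson and Green, 1997). The prior on $K$ is uniform on $\{1,\dots,n\}$. Given $K$, the other parameters follow their laws in Conditions (C2) and (C3) below. The estimator $\hat\omega$ is a draw from the posterior under the likelihood

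$$
\prod_{i=1}^n\sum_{k=1}^K\pi_k\,p(Y_i\mid\eta_{ik}).
$$

It uses $\Gamma$, but neither the true $K$ nor the law of $X$.

## 3 Theory

### 3.1 Recovery below the Threshold

In this subsection, we give the regularity conditions and the upper bound. We write $x_j\asymp y_j$ when $x_j/y_j$ lies between two positive constants.

(C1) The law of $X$ has a density, with respect to a Gaussian law $N(0,\Sigma)$ on $L^2[0,1]$, that lies between two positive constants.

(C2) Given $K$, the functions $\beta_1,\dots,\beta_K$ are i.i.d. $N(0,\Gamma)$ and independent of $(\alpha,\pi)$. The positive eigenvalues $\tau_1^2\ge\tau_2^2\ge\cdots$ of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ satisfy $\tau_j^2\asymp j^{-\gamma}$.

(C3) The weights have any law for which $C_\pi^{-1}\le K\pi_k\le C_\pi$, with $C_\pi$ a constant. The law of $\alpha$ does not depend on $K$ or $n$, has compact support, and gives no mass to the zeros of $F',F'',\dots$.

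The operator in (C2) is the analogue of the one in Cai and Yuan (2012), and $\Sigma$ and $\Gamma$ need not share eigenfunctions. We always have $\gamma>2$. Indeed, $\Sigma^{1/2}\Gamma^{1/2}$ is a product of two Hilbert–Schmidt operators, so $\sum_j\tau_j<\infty$. Condition (C3) makes the subgroups comparable in size. The set it excludes is countable, so it allows any continuous law for $\alpha$ on a bounded interval.

Let $\Pr_K$ denote probability when the true number of subgroups is $K=K_n$ and the other parameters follow (C2) and (C3). Define the prediction norm and the effective sample size by

$$
\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|_2,\qquad n_{\rm eff}=n/K^{\gamma+1}.
$$

**Theorem 1.** *Assume (C1)–(C3), in either model, and let $K\le n^{1/(\gamma+1)-\delta}$ for some $\delta>0$. For every $\epsilon>0$ there is $c>0$ such that the following holds with $\Pr_K$-probability tending to one. We have $\hat K=K$ and, after relabeling,*

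$$
\frac1K\sum_{k=1}^K\|\hat\beta_k-\beta_k\|_\Sigma^2+|\hat\alpha-\alpha|^2+\Big(\sum_{k=1}^K|\hat\pi_k-\pi_k|\Big)^2\le n^{\epsilon}\,n_{\rm eff}^{-(\gamma-1)/\gamma},
$$

*and $\max_k\|\hat\beta_k-\beta_k\|_\Sigma\le n^{-c}$.*

The proof identifies each subgroup through weak, high-frequency coordinates of its coefficient function. Take $r$ disjoint blocks of $L$ coordinates, with indices of order $L$. The tensor products of these blocks distinguish $K$ subgroups once $L^r$ slightly exceeds $K$. The signal of one subgroup in the corresponding moment tensor has size about

$$
K^{-1}L^{-r(\gamma-1)/2}\approx K^{-(\gamma+1)/2}.
$$

Comparing this with the noise level $n^{-1/2}$ gives $n_{\rm eff}$. A large fixed $r$ makes all other losses arbitrarily small powers of $n$.

Several ingredients are borrowed. Moment tensors for mixtures of generalized linear models are due to Sedghi, Janzamin and Anandkumar (2016). Locating random components through near-maximizers of a tensor follows Ge and Ma (2015). Random tensor decomposition up to the information-theoretic rank is studied in *Tensor Decomposition Beyond the Spectral Threshold* (2026). We also use the equality in law between a posterior draw and the truth, often called the Nishimori identity.

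### 3.2 Limits of Recovery

In this subsection, we show that Theorem 1 cannot be improved by any power of $n$. Let $I(\cdot\,;\cdot)$ denote mutual information under $\Pr_K$.

**Theorem 2.** *Assume (C1)–(C3), in either model, and let $1\le K\le n$ and $\epsilon>0$.*

*(i) For all large $n$, uniformly in $K$,*
$$
I(\beta_1,\dots,\beta_K;\mathcal D)\le n^\epsilon\,(n/K)^{1/\gamma}.
$$

*(ii) For any procedure that returns a list $\{\tilde\beta_l\}$ of at most $n$ functions,*
$$
\Pr\nolimits_K\Big\{\frac1K\sum_{k=1}^K\min_l\|\tilde\beta_l-\beta_k\|_\Sigma^2\le n^{-\epsilon}\max(1,n_{\rm eff})^{-(\gamma-1)/\gamma}\Big\}\to0 .
$$

*(iii) Let $\beta^*\sim N(0,\Gamma)$ be independent of everything else. If $K\ge n^{1/(\gamma+1)+\delta}$ for some $\delta>0$, then the total variation distance between the laws of $(\mathcal D,\beta_k)$ and $(\mathcal D,\beta^*)$, averaged over $k$, tends to zero.*

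The procedures in Theorem 2 may know $K$, $\Gamma$ and the law of $X$. The bound in (i) decreases as subgroups are added, because their effects average out. Divided among the $K$ subgroups, it leaves about $n_{\rm eff}^{1/\gamma}$ units of information for each.

The infinite dimension of the coefficient functions is essential. If they lie in a fixed spline space, the proof of (i) gives $I\le(\log n)^C$. Only polylogarithmically many subgroups can then be recovered.

### 3.3 The Sharp Rate

**Corollary 3.** *Assume (C1)–(C3), and let $K=\lfloor n^\kappa\rfloor$ with $0\le\kappa\le1$. The optimal rate in probability for the loss in Theorem 2(ii) is*

$$
n^{-\frac{\gamma-1}{\gamma}\{1-(\gamma+1)\kappa\}_++o(1)} .
$$

*Suppose also that $\Sigma$ and $\Gamma$ are diagonal in a common basis, with eigenvalues of order $j^{-a}$ and $j^{-2b}$, so that $\gamma=a+2b$. For $\kappa<1/(\gamma+1)$, the optimal rate with $\|\cdot\|_2$ in place of $\|\cdot\|_\Sigma$ is*

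$$
\big(n/K^{a+2b+1}\big)^{-(2b-1)/(a+2b)}\,n^{o(1)} .
$$

The last expression is the rate of Hall and Horowitz (2007), with $n$ replaced by $n_{\rm eff}$. For example, if the covariate and the coefficient functions are Brownian motions, then $\gamma=4$ and the threshold is $n^{1/5}$ subgroups.

## 4 Discussion

We have determined how many generic subgroups one outcome per subject can resolve, and how accurately. Smoothness acts in two directions: it makes each coefficient function easier to estimate, but it makes subgroups harder to separate. Reducing a Gaussian outcome to its sign costs nothing in the exponent, since the moments in the proof of Theorem 1 use only $\mathbf 1\{Y>0\}$.

The results have limits. They are average-case statements with a known $\Gamma$ and a design comparable to a Gaussian one. They leave factors $n^{o(1)}$ undetermined, so they do not give a numerical bound for a particular cohort. We also do not claim that the posterior can be sampled in polynomial time. Hardness results for tensor decomposition (Wein, 2023) suggest that efficient procedures may have a smaller threshold, and this remains open.

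## Supplementary Materials

### S.1 Notation

Let $\varphi_j$ be the eigenfunctions associated with $\tau_j^2$. Then $\Sigma^{1/2}\beta_k=\sum_j\theta_{kj}\varphi_j$, where $\theta_{kj}=\tau_jg_{kj}$ and the $g_{kj}$ are i.i.d. $N(0,1)$.

Under the reference law $N(0,\Sigma)$, the map $\Sigma^{1/2}h\mapsto\langle X,h\rangle$ extends to an isometry on the closure of the range of $\Sigma^{1/2}$. Let $\xi_j$ be the image of $\varphi_j$. The $\xi_j$ are functions of $X$, are i.i.d. $N(0,1)$ under the reference law, and satisfy

$$
\langle X,\beta_k\rangle=\sum_j\xi_j\theta_{kj},\qquad \|\beta_k\|_\Sigma=\|\theta_k\|.
$$

Throughout, $n$ is sufficiently large, $[m]=\{1,\dots,m\}$, and constants do not depend on $n$ or $K$.

### S.2 Three Lemmas on Tensors

Fix $r\ge100$, and suppose $n^{c}\le L\le n$ for some $c>0$. Constants in this subsection may depend on $r$.

A *code* of size $K$ is an array of unit vectors $u_k^b\in\mathbb R^L$, with $k\in[K]$ and $b\in[r]$. It is *incoherent* if $|\langle u_k^b,u_l^b\rangle|\le L^{-0.49}$ for all $b$ and all $k\ne l$. Put $\Phi_k=u_k^1\otimes\cdots\otimes u_k^r$. The letter $v$ always denotes a product $v^1\otimes\cdots\otimes v^r$ of unit vectors. We write

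$$
\|T\|_*=\sup_v|\langle T,v\rangle|,\qquad z_k(v)=|\langle\Phi_k,v\rangle|^{2/r}.
$$

Let $T=\sum_ka_k\Phi_k$ and $\bar a=\max_k|a_k|$. We say that $T$ has *remainder* $\mathcal R$ if, for all $v$ and $k$,

$$
|\langle T,v\rangle-a_k\langle\Phi_k,v\rangle|\le\bar a\{1-z_k(v)+L^{-1/5}\}^{r/2}+\mathcal R, \tag{1}
$$

$$
|\langle T,v\rangle|\le2\bar a\max_lz_l(v)^{r/2-1}+\mathcal R. \tag{2}
$$

**Lemma 4.** *Let $K\le n$, and let the $u_k^b$ be independent and uniform on the sphere. Suppose the tuples $(a_k,u_k^1,\dots,u_k^r)$ are independent, with laws invariant under $u_k^1\mapsto-u_k^1$. Fix $A>0$. With probability $1-O(n^{-4})$, the code is incoherent and, if $\bar a\le A$, the tensor $T$ has remainder*

$$
CA\{(KL^{1-r}\log n)^{1/2}+L^{-10}\}.
$$

*Proof.* Incoherence follows from $\Pr(|\langle u_k^b,u_l^b\rangle|>x)\le2e^{-Lx^2/2}$. After replacing $a_k$ by $a_k\mathbf 1\{|a_k|\le A\}$ and rescaling, we may assume $|a_k|\le A=1$.

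Take an $n^{-20}$-net in each factor of $v$. The product net has at most $\exp(CL\log n)$ points. For a net point $\bar v$, let

$$
H=\{k:\max_b|\langle u_k^b,\bar v^b\rangle|>L^{-1/8}\}.
$$

The variables $a_k\langle\Phi_k,\bar v\rangle\mathbf 1\{k\notin H\}$ are independent and symmetric. They are bounded by $L^{-r/8}$ and have variance at most $L^{-r}$. By Bernstein's inequality, with probability $1-O(n^{-4})$ their sum has absolute value at most

$$
C\{(KL^{1-r}\log n)^{1/2}+L^{1-r/8}\log n\}
$$

at every net point. For a general $v$, use the set $H$ of the nearest net point. The sum over $k\notin H$ then changes by at most $rn^{-19}$.

By Gershgorin's theorem, $\sum_{k\in H'}\langle u_k^b,x\rangle^2\le1+|H'|L^{-0.49}$ for every set $H'$ and unit vector $x$. Taking $x=\bar v^b$ shows that each $b$ contributes at most $2L^{1/4}$ indices to $H$. Taking $x=v^b$ and using the arithmetic–geometric mean inequality gives, for every $k$,

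$$
\sum_{l\in H\cup\{k\}}z_l(v)\le1+L^{-1/5}.
$$

Since $|\langle\Phi_l,v\rangle|=z_l(v)^{r/2}$, the terms in $H\setminus\{k\}$ are bounded by the first term on the right of (1). The terms in $H$ are bounded by the first term on the right of (2). If $k\notin H$, its own term is $O(L^{-10})$. ∎

**Lemma 5.** *Let $R\ge1$, and let $r$ be sufficiently large in terms of $R$. Let $T=\sum_{k\le K}a_k\Phi_k$ and $T'=\sum_{l\le K'}a'_l\Phi'_l$ come from incoherent codes. Suppose that, for some $t>0$:*

- *all $|a_k|$ and $|a_l'|/t$ lie in $[R^{-1},R]$;*
- *the remainders of $T$ and $T'$ are $O(L^{-9})$ and $O(L^{-9}\max(1,t))$;*
- *$\|T-T'\|_*=O(L^{-9})$.*

*Then $K'=K$ and, after relabeling, $1-\langle u_k^b,u_k'^b\rangle^2\le L^{-8}$ for all $k$ and $b$.*

*Proof.* By (1), $\langle T,\Phi_k\rangle=a_k+O(L^{-9})$. Together with (2), this gives $R^{-1}-o(1)\le\|T\|_*\le2R+o(1)$. Likewise, $\|T'\|_*$ lies between $t/R$ and $2Rt$, up to $o(\max(1,t))$. Hence $(3R^2)^{-1}\le t\le3R^2$. All coefficients therefore have absolute values in $[Q^{-1},Q]$, where $Q=3R^3$, and both remainders are $O(L^{-9})$.

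Fix $k$. Since $|\langle T',\Phi_k\rangle|\ge Q^{-1}-o(1)$, inequality (2) gives an $l$ such that $z=|\langle\Phi_k,\Phi'_l\rangle|^{2/r}$ satisfies $z^{r/2-1}\ge(3Q^2)^{-1}$. For large $r$, this forces $z\ge0.9$. Applying (1) to $T'$ at $v=\Phi_k$ gives

$$
|a_k|\le|a'_l|z^{r/2}+Q(1-z+L^{-1/5})^{r/2}+O(L^{-9}).
$$

Applying (1) to $T$ at $v=\Phi'_l$ gives the same bound with $a_k$ and $a'_l$ exchanged. Adding the two bounds and using $1-z^{r/2}\ge1-z$, we obtain

$$
(1-z)/Q\le Q\{2(1-z)\}^{r/2}+O(L^{-9})\le2Q\,5^{1-r/2}(1-z)+O(L^{-9}).
$$

For large $r$, it follows that $1-z=O(L^{-9})$. Thus $\langle u_k^b,u_l'^b\rangle^2\ge z^r\ge1-L^{-8}$ for each $b$. Incoherence makes the map $k\mapsto l$ injective. Exchanging the two codes gives $K'=K$. ∎

For $B\subset[r]$, let $G_B$ be the Gram matrix of the tensors $\bigotimes_{b\in B}u_k^b$, $k\in[K]$.

**Lemma 6.** *Suppose that $\|G_B-I\|=o(1)$ whenever $|B|\ge r-2$. Suppose that a second code satisfies the conclusion of Lemma 5, and put $s_k=\langle\Phi_k,\Phi_k'\rangle$. Then, for all vectors $y_k,y_k'$ in any Euclidean space,*

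$$
\sum_k\big\{\|y_k-s_ky'_k\|^2+(1-s_k^2)\|y_k'\|^2\big\}\le2\Big\|\sum_k(\Phi_k\otimes y_k-\Phi_k'\otimes y_k')\Big\|^2 .
$$

*Proof.* Call the left side $W$. Its $k$th term equals $\|\Phi_k'\otimes y_k'-\Phi_k\otimes y_k\|^2$. Write $u_k'^b=t_k^bu_k^b+d_k^b$ with $d_k^b\perp u_k^b$, and expand

$$
\Phi_k'\otimes y_k'-\Phi_k\otimes y_k=\sum_{B\subset[r]}Z_{k,B}.
$$

Here $Z_{k,\emptyset}=\Phi_k\otimes(s_ky_k'-y_k)$. For $B\ne\emptyset$, the factors of $Z_{k,B}$ are $d_k^b$ for $b\in B$, $t_k^bu_k^b$ for $b\notin B$, and $y_k'$. For fixed $k$ these terms are orthogonal, so $W=\sum_{k,B}\|Z_{k,B}\|^2$. Put $Z_B=\sum_kZ_{k,B}$.

If $|B|,|B'|\le1$, factor out the vectors $u_k^b$ with $b\notin B\cup B'$. Their Gram matrix is within $o(1)$ of the identity in operator norm. Hence

$$
\langle Z_B,Z_{B'}\rangle=\sum_k\langle Z_{k,B},Z_{k,B'}\rangle+o(W). \tag{3}
$$

For larger $B$, we use the bound $\|G_{B^c}\|\le L^{|B|}\|G_{[r]}\|$. To prove it, write $\Phi_k=\chi_k\otimes\phi_k$, where $\phi_k\in\mathbb R^{L^{|B|}}$ collects the factors in $B$. For any $x\in\mathbb R^K$,

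$$
\sum_kx_k\chi_k=\sum_j\sum_k(x_k\phi_{kj})\phi_{kj}\chi_k .
$$

The inner sum is a slice of $\sum_k(x_k\phi_{kj})\Phi_k$, so its squared norm is at most $\|G_{[r]}\|\sum_kx_k^2\phi_{kj}^2$. The Cauchy–Schwarz inequality over $j$ gives the bound.

Since $\|d_k^b\|^2\le\min(L^{-8},1-s_k^2)$, for $|B|\ge2$ we have

$$
\sum_k\|Z_{k,B}\|^2\le L^{-8(|B|-1)}W,\qquad \|Z_B\|^2\le2L^{|B|-8(|B|-1)}W=o(W).
$$

Together with (3), this gives $\|\sum_BZ_B\|^2=(1+o(1))W$. ∎

To verify the Gram condition we use Vershynin (2012, Theorem 5.62). It states that if $x_1,\dots,x_K$ are independent unit vectors in $\mathbb R^N$, with $N\ge K$ and $Ex_kx_k^\top=I/N$, then their Gram matrix satisfies

$$
E\|G-I\|\le C\Big(\log K\cdot E\max_k\sum_{l\ne k}G_{kl}^2\Big)^{1/2}.
$$

For a uniform random code, the spherical tail bound gives $E\max_{k\neq l}(G_B)_{kl}^2\le(C\log n/L)^{|B|}$. The Gram condition therefore holds with probability tending to one when $K\le L^{r-20}$.

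### S.3 Proof of Theorem 1

Primes denote quantities of the posterior draw. Let $\Pr$ be the joint law under the full prior, including the uniform prior on the number of subgroups. Under $\Pr$, the pairs $(\mathcal D,\omega)$ and $(\mathcal D,\omega')$ have the same law. Also $\Pr_K\le n\Pr$.

Call a property of the data and the parameter *typical* if it has $\Pr$-probability $1-O(n^{-2})$. A typical property then holds for both $\omega$ and $\omega'$ with $\Pr_K$-probability $1-O(n^{-1})$. Below, $K$ is the deterministic number $K_n$, and $K^\circ\le n$ is the number of subgroups of a generic parameter.

Fix a large integer $r$, depending on $\gamma,\delta,\epsilon$ and $C_\pi$. Put

$$
L=\lceil n^{1/r^2}K^{1/(r-20)}\rceil,\qquad D=\lceil n_{\rm eff}^{1/\gamma}\rceil .
$$

Then $K\le L^{r-20}$, $L\le n^{O(1/r)}$ and $L^r\le Kn^{O(1/r)}$. The constant in an exponent $O(1/r)$ will depend only on $\gamma$. Since $n_{\rm eff}\ge n^\delta$ and $K\le n^{1/3}$, we may assume $(r+2)L\le D$ and $L^r\le n$.

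Define blocks $A_b=\{bL+1,\dots,(b+1)L\}$ for $b\in[r+1]$. Let $g_k^b=(g_{kj})_{j\in A_b}$ and $u_k^b=g_k^b/\|g_k^b\|$.

**Step 1: Reweighting the design.** This step makes all linear predictors small, so that no subgroup has a vanishing moment coefficient.

Let $J=\lceil\sqrt{\log n}\rceil$. Put $\lambda_j=1/\log n$ for $j\le J$ and $\lambda_j=1$ for $j>J$. Define

$$
\tilde\xi_j=\xi_j/\lambda_j,\qquad\tilde\theta_{kj}=\lambda_j\theta_{kj},\qquad\rho_k=\|\tilde\theta_k\|^2 .
$$

Modify the reference law by giving $\xi_j$ the variance $\lambda_j^2$ for $j\le J$. Let $\psi(X)$ be the density of this modified law with respect to the law of $X$. By (C1), $\psi\le C(\log n)^J=n^{o(1)}$.

For a finite set $S$ of indices, Gaussian integration by parts gives

$$
M(S):=E\Big[\psi(X)\mathbf 1\{Y>0\}\prod_{j\in S}\tilde\xi_j\,\Big|\,\omega\Big]=\sum_k\pi_kF_{|S|}(\alpha,\rho_k)\prod_{j\in S}\tilde\theta_{kj}. \tag{4}
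$$

Here $F_q(\alpha,\rho)=EF^{(q)}(\alpha+\sqrt\rho Z)$ with $Z\sim N(0,1)$. Each $F_q$ is bounded and Lipschitz, because $\partial_\alpha F_q=F_{q+1}$ and $\partial_\rho F_q=F_{q+2}/2$.

For nonnegative $x_j$, we have $\sum_jx_jg_j^2\le2\sum_jx_j+3t\max_jx_j$ with probability at least $1-e^{-t}$ (Laurent and Massart, 2000). Since $\gamma>2$, we have $J^{-\gamma}\log n\to0$. Using also the concentration of $\chi^2_L$, the following bounds are typical, uniformly in $k$ and $b$:

$$
\|\tilde\theta_k\|\le\mu_n=o(1),\qquad \frac{\|g_k^b\|}{\sqrt L}=1+o(1),\qquad \sum_{j>d}\theta_{kj}^2\le t_d^2:=Cd^{1-\gamma}\log n\quad(d=L,D). \tag{5}
$$

**Step 2: Moment tensors.** Fix a block $i\in[r+1]$ to be omitted. Put

$$
\Phi_k=\bigotimes_{b\ne i}u_k^b,\qquad E_i=[D]\setminus\bigcup_{b\ne i}A_b .
$$

For $(j_b)_{b\neq i}\in\prod_{b\ne i}A_b$, let $T_0$ have entries $KL^{-r/2}M(\{j_b\})/\prod_b\tau_{j_b}$. For $l\in E_i$, define $T_l$ in the same way with $M(\{j_b\}\cup\{l\})$. By (4), $T_l=\sum_ky_{kl}\Phi_k$, where

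$$
y_{k0}=w_kF_r(\alpha,\rho_k),\qquad y_{kl}=w_kF_{r+1}(\alpha,\rho_k)\tilde\theta_{kl},\qquad w_k=K\pi_k\prod_{b\ne i}\frac{\|g_k^b\|}{\sqrt L}.
$$

These coefficients are unchanged when a retained block $g_k^b$ changes sign. On (5), they are bounded by $CK/K^\circ$. Apply Lemma 4 conditionally on $(K^\circ,\alpha,\pi)$, and use $K\le L^{r-20}$. Typically, the code is incoherent and each of $T_0,\dots,T_L$ has remainder $O(L^{-9}\max(1,K/K^\circ))$.

Let $\hat T_l$ and $\hat M(\emptyset)$ be obtained by replacing the expectation in (4) by a sample mean. Put $\Lambda=KL^{r(\gamma-1)/2}$. For fixed $\omega$ and $v$, the variable $\langle\hat T_l,v\rangle$ is a mean of i.i.d. terms with second moment at most $\Lambda^2n^{o(1)}$. On $\{\max_{j\le D}|\xi_j|\le\log n\}$, each term is bounded by $\Lambda L^{r/2}n^{o(1)}$. The complement of this event has probability smaller than any power of $n$, so truncating to it has a negligible effect.

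Apply Bernstein's inequality on a $1/(2r)$-net in each factor of $v$. This net has $e^{O(L)}$ points and determines $\|\cdot\|_*$ within a factor of two. The resulting deviation is at most $\Lambda n^{o(1)}(\sqrt{L/n}+L^{r/2+1}/n)$. Thus, typically,

$$
\max_{i,l}\|\hat T_l-T_l\|_*+|\hat M(\emptyset)-M(\emptyset)|\le\zeta:=n^{O(1/r)}n_{\rm eff}^{-1/2}.
$$

Applying this to both $\omega$ and $\omega'$ gives

$$
\|T_l-T_l'\|_*\le2\zeta,\qquad|M(\emptyset)-M'(\emptyset)|\le2\zeta . \tag{6}
$$

For large $r$, we have $\zeta\le L^{-10}$.

**Step 3: Matching the subgroups.** Work on the event that $|F^{(r)}(\alpha)|$ and $|F^{(r+1)}(\alpha)|$ are at least $\kappa_0$. By (C3), its probability tends to one as $\kappa_0\downarrow0$. Constants may now depend on $\kappa_0$.

By (5), $M(\emptyset)=F(\alpha)+o(1)$ and $M'(\emptyset)=F(\alpha')+o(1)$. Hence $\alpha'=\alpha+o(1)$ by (6). For $q=r,r+1$, both $F_q(\alpha,\rho_k)$ and $F_q(\alpha',\rho_k')$ then equal $F^{(q)}(\alpha)(1+o(1))$.

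Lemma 5 applies to $T_0/F^{(r)}(\alpha)$ and $T_0'/F^{(r)}(\alpha)$, with $t=K/K'$ and $R=2C_\pi$. This $R$ does not depend on $r$. We conclude that $K'=K$ and that the two codes match. Any two choices of $i$ retain a common block, so by incoherence they give the same relabeling.

**Step 4: The rate.** Let $y_k=(y_{kl})_{l\in\{0\}\cup E_i}$. Let $e_k^2$ be the sum over $i$ of $\|y_k-s_ky_k'\|^2+(1-s_k^2)\|y_k'\|^2$. Each entry of $T_l-T_l'$ is at most $2\zeta$ in absolute value. Lemma 6, which needs the Gram condition only for the true code, gives

$$
\frac1K\sum_ke_k^2\le C\frac{L^rD\zeta^2}{K}\le n^{O(1/r)}n_{\rm eff}^{-(\gamma-1)/\gamma}. \tag{7}
$$

Put $h_k=F_{r+1}(\alpha,\rho_k)/F_r(\alpha,\rho_k)$, so that $y_{kl}=y_{k0}h_k\tilde\theta_{kl}$. The numbers $|y_{k0}|$ and $|h_k|$, and their primed versions, lie between positive constants. For $l\in E_i$,

$$
y_{k0}(h_k\tilde\theta_{kl}-h_k'\tilde\theta_{kl}')=(y_{kl}-s_ky_{kl}')-(y_{k0}-s_ky_{k0}')h_k'\tilde\theta_{kl}' .
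$$

The sets $E_i$ cover $[D]$, so

$$
\sum_{l\le D}(h_k\tilde\theta_{kl}-h_k'\tilde\theta_{kl}')^2\le Ce_k^2. \tag{8}
$$

Let $\Delta_k=\|\tilde\theta_k-\tilde\theta_k'\|$ and $x_k=|\alpha-\alpha'|+2\mu_n\Delta_k$. Since $|\rho_k-\rho_k'|\le2\mu_n\Delta_k$, we have $|h_k-h_k'|\le Cx_k$. By (5) and (8), $\Delta_k\le C(e_k+\mu_nx_k+t_D)$. Absorbing the term $C\mu_n^2\Delta_k$ yields

$$
\Delta_k\le C(e_k+|\alpha-\alpha'|+t_D). \tag{9}
$$

We next treat the weights. Restricting (8) to a block shows that $\|g_k^b\|/\sqrt L$ and $\|g_k'^b\|/\sqrt L$ differ by at most $C(L^{\gamma/2}e_k+x_k)$. Also $\big||y_{k0}|-|y_{k0}'|\big|\le2e_k$. The formula for $y_{k0}$ then gives

$$
K|\pi_k-\pi_k'|\le C(L^{\gamma/2}e_k+x_k). \tag{10}
$$

For the intercept, write

$$
\begin{aligned}
M(\emptyset)-M'(\emptyset)={}&\sum_k\pi_k\{F_0(\alpha,\rho_k)-F_0(\alpha',\rho_k)\}+\sum_k\pi_k\{F_0(\alpha',\rho_k)-F_0(\alpha',\rho_k')\}\\
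&+\sum_k(\pi_k-\pi_k')\{F_0(\alpha',\rho_k')-F(\alpha')\}.
\end{aligned}
$$

The function $F_1$ is bounded below by a positive constant on compact sets. With bars denoting averages over $k$, it follows from (6) that

$$
|\alpha-\alpha'|\le C\Big(\zeta+\mu_n\bar\Delta+\mu_n^2\sum_k|\pi_k-\pi_k'|\Big).
$$

Substitute (10) and (9). The coefficient of $|\alpha-\alpha'|$ on the right is $o(1)$, so

$$
|\alpha-\alpha'|\le C(\zeta+L^{\gamma/2}\bar e+t_D). \tag{11}
$$

Finally, $\|\beta_k-\beta_k'\|_\Sigma\le\Delta_k\log n$. Inequalities (7) and (9)–(11) bound the loss in Theorem 1 by $n^{O(1/r)}n_{\rm eff}^{-(\gamma-1)/\gamma}$. This is the stated rate when $r$ is large.

**Step 5: Every subgroup is recovered.** For $0\le l\le L$, apply (1) to $T_l$ and $T_l'$ at $v=\Phi_k$. With (6) and the matching, this gives $|y_{kl}-s_ky_{kl}'|\le CL^{-9}$ for every $k$. The derivation of (9), with $L$ in place of $D$, now gives

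$$
\max_k\Delta_k\le C(L^{-8}+|\alpha-\alpha'|+t_L).
$$

Since $L\ge n^{1/r^2}$, the right side is at most a negative power of $n$. Letting $n\to\infty$ and then $\kappa_0\downarrow0$ completes the proof. ∎

### S.4 Proof of Theorem 2

The proof of (i) combines the information bound of Yang and Barron (1999) with a sparse polynomial approximation of the kind surveyed by Cohen and DeVore (2015).

By independence, $I(\beta_1,\dots,\beta_K;\mathcal D)\le I(\beta_1,\dots,\beta_K;\mathcal D\mid\alpha,\pi)$, so we fix $(\alpha,\pi)$. Write

$$
\eta_k=\alpha+\sum_j\xi_j\theta_{kj},\qquad f(y\mid\xi)=\sum_k\pi_kp(y\mid\eta_k).
$$

Let $\mathcal Q$ be any finite set of conditional densities. Comparing the law of the data with the uniform mixture of the corresponding product laws gives

$$
I\le\log|\mathcal Q|+Cn\,E_\theta\min_{q\in\mathcal Q}E_\xi\,{\rm KL}\{f(\cdot\mid\xi),q(\cdot\mid\xi)\}. \tag{12}
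$$

By (C1), the factor $C$ allows us to take $\xi$ standard Gaussian here and below. Integrals over $y$ are sums in the logistic model.

Fix $s\in(1/\gamma,1)$. Put $N=\lceil(n/K)^{1/\gamma}\rceil$, $\ell=\lceil40\log n\rceil$ and $a_j=\ell^2\tau_j^2$. Let $J$ now be the smallest integer such that $a_j\le1/8$ for all $j>J$. Then $J\asymp\ell^{2/\gamma}$ and $\sum_{j>J}a_j^s\le CJ$. Because $\gamma>2$, we have $(\log n)^{CJ}=n^{o(1)}$ for every constant $C$.

**Step 1: High frequencies.** Let $U_k=\sum_{j>J}\tau_j\xi_jg_{kj}$. Expand $e^{zU_k}$ in the orthonormal Hermite polynomials $H_\nu((g_{kj})_{j>J})$. The coefficient of $H_\nu$ is

$$
\prod_{j>J}e^{z^2\tau_j^2\xi_j^2/2}\,\frac{(z\tau_j\xi_j)^{\nu_j}}{\sqrt{\nu_j!}} .
$$

For $Z\sim N(0,1)$ and $0\le a\le1/8$,

$$
E\frac{e^{aZ^2}(aZ^2)^m}{m!}=\frac{(2m-1)!!\,a^m}{m!\,(1-2a)^{m+1/2}}\le\frac{(4a)^m}{\sqrt{1-2a}} .
$$

For complex $z$ with $|z|=\ell$, the mean squared modulus of the coefficient is therefore at most $e^{CJ}w_\nu$, where $w_\nu=\prod_j(4a_j)^{\nu_j}$. Moreover,

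$$
\sum_\nu w_\nu^s=\prod_{j>J}\{1-(4a_j)^s\}^{-1}\le e^{CJ}.
$$

Let $\mathcal I$ index the $N$ largest $w_\nu$; it contains $\nu=0$. Every other weight is at most $(e^{CJ}/N)^{1/s}$, so $\sum_{\nu\notin\mathcal I}w_\nu\le n^{o(1)}N^{1-1/s}$. Let $\mathcal P$ be the projection that keeps the Hermite terms in $\mathcal I$, and let $\mathcal P^\perp$ keep the others. For $|z|=\ell$, we have shown that

$$
E|e^{zU_k}|^2\le n^{o(1)},\qquad E|\mathcal P^\perp e^{zU_k}|^2\le n^{o(1)}N^{1-1/s}.
$$

The first bound gives $\Pr(|U_k|>1/4)\le n^{-10+o(1)}$. Next, use Cauchy's formula

$$
x^m=\frac{m!}{2\pi\mathrm i}\oint_{|z|=\ell}e^{zx}z^{-m-1}dz
$$

and the inequality $m!\le\ell^m$ for $m\le\ell$. For every fixed $|V|\le1/\ell$ and $m\le\ell$, we obtain

$$
E|\mathcal P(V+U_k)^m|^2\le n^{o(1)},\qquad E|\mathcal P^\perp(V+U_k)^m|^2\le n^{o(1)}N^{1-1/s}. \tag{13}
$$

**Step 2: Low frequencies.** Partition the ball of radius $\log n$ in $\mathbb R^J$ into $n^{o(1)}$ cells of diameter at most $1/(\ell\log n)$. Choose one point in each cell. Let $\mathcal E_0$ be the event that $\xi_{\le J}$ and all $\theta_{k,\le J}$ lie in the ball. Let $\mathcal E=\mathcal E_0\cap\{\max_k|U_k|\le1/4\}$. Then $\Pr(\mathcal E^c)\le n^{-8}$.

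On $\mathcal E_0$, let $x_k$ be the chosen point in the cell of $\theta_{k,\le J}$, and put $\bar\eta_k=\alpha+\langle\xi_{\le J},x_k\rangle$. Then

$$
\eta_k=\bar\eta_k+V_k+U_k,\qquad|V_k|\le1/\ell,\qquad|\bar\eta_k|\le C\log^2n .
$$

With $p_m=\partial_\eta^mp/m!$, define

$$
\tilde f=\mathbf 1_{\mathcal E_0}\sum_k\pi_k\sum_{m\le\ell}p_m(y\mid\bar\eta_k)\,\mathcal P(V_k+U_k)^m .
$$

Let $h_{m',\nu}(\xi)$ be the coefficient of $H_\nu$ in $U_k^{m'}$, which does not depend on $k$. As a function of $(\xi,y)$, $\tilde f$ lies in the span $\mathcal V$ of the functions

$$
\mathbf 1\{\|\xi_{\le J}\|\le\log n\}\;p_m(y\mid\alpha+\langle\xi_{\le J},x\rangle)\;\xi_{\le J}^{\mu}\;h_{m',\nu}(\xi).
$$

Here $x$ ranges over the chosen points, $m,m',|\mu|\le\ell$, and $\nu\in\mathcal I$. The space $\mathcal V$ is nonrandom and has dimension at most $n^{o(1)}N$.

**Step 3: Averaging over subgroups.** Define

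$$
p_k^+(y)=\sup_{z\in\mathbb C,\,|z|\le1}|p(y\mid\bar\eta_k+z)|,\qquad p_k^-(y)=\inf_{t\in[-1/2,1/2]}p(y\mid\bar\eta_k+t).
$$

Cauchy's estimate gives $|p_m(y\mid\bar\eta_k)|\le p_k^+(y)$. In the logistic model, $|1+e^{\eta+z}|\ge1+e^{\eta-1}\cos1$ for $|z|\le1$, so $(p_k^+)^2/p_k^-\le C$. In the Gaussian model, direct calculation gives $(p_k^+)^2/p_k^-\le Ce^{-|y-\bar\eta_k|}$. In both models, on $\mathcal E_0$,

$$
\int p_k^+\,dy\le C,\qquad\int\max_k\frac{(p_k^+)^2}{p_k^-}\,dy\le C\log^2n . \tag{14}
$$

On $\mathcal E$, we have $f\ge\sum_k\pi_kp_k^-$ and $f-\tilde f=\sum_k\pi_k(R_k+W_k)$. Here $R_k$ is the Taylor remainder, with $|R_k|\le2^{-\ell}p_k^+$, and

$$
W_k=\sum_{m\le\ell}p_m(y\mid\bar\eta_k)\,\mathcal P^\perp(V_k+U_k)^m .
$$

Given $\xi$ and all $\theta_{k,\le J}$, the $W_k$ are independent. They have mean zero because $0\in\mathcal I$. Hence (13) gives, on $\mathcal E_0$,

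$$
\frac{E\big[(\sum_k\pi_kW_k)^2\,\big|\,\xi_{\le J},(\theta_{k,\le J})_k\big]}{\sum_k\pi_kp_k^-}\le n^{o(1)}N^{1-1/s}\,\frac{\sum_k\pi_k^2(p_k^+)^2}{\sum_k\pi_kp_k^-}\le\frac{n^{o(1)}N^{1-1/s}}{K}\max_k\frac{(p_k^+)^2}{p_k^-}.
$$

By Cauchy–Schwarz, the corresponding ratio for the $R_k$ is at most $4^{-\ell}\max_k(p_k^+)^2/p_k^-$ on $\mathcal E$. Integrating and using (14),

$$
E\Big[\mathbf 1_{\mathcal E}\int\frac{(f-\tilde f)^2}{f}\,dy\Big]\le\frac{n^{o(1)}N^{1-1/s}}{K}+n^{-2}. \tag{15}
$$

**Step 4: Discretization.** Give $\mathcal V$ the norm $\|h\|_1=E_\xi\int|h|\,dy$. By (13) and (14), $E\|\tilde f\|_1\le n^{o(1)}$. Thus $\|\tilde f\|_1\le n^3$ outside an event of probability $n^{-3+o(1)}$. The ball of radius $n^3$ in $\mathcal V$ has an $n^{-2}$-net of log-cardinality at most $n^{o(1)}N$.

For each net point $h$, put

$$
q_h=(1-n^{-2})\frac{h_+}{\int h_+\,dy}+n^{-2}q_0 .
$$

Here $q_0$ is uniform on $\{0,1\}$ in the logistic model and standard Cauchy in the Gaussian model. The ratio is read as $q_0$ when it is undefined. Let $\mathcal Q$ be the set of these densities, and let $h$ be the net point nearest to $\tilde f$.

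Write $H^2(f,q)=\int(\sqrt f-\sqrt q)^2dy$. We have

$$
H^2(f,\tilde f_+)\le\int\frac{(f-\tilde f)^2}{f}\,dy,\qquad H^2(\tilde f_+,h_+)\le\int|\tilde f-h|\,dy .
$$

Normalizing $h_+$ at most doubles its Hellinger distance from $f$. Mixing with $q_0$ adds at most $\sqrt2/n$ to that distance. On the exceptional events we use $H^2\le2$. Hence $EH^2(f,q_h)$ is at most a constant times the right side of (15).

We also have ${\rm KL}(f,q)\le\{2+\log\sup(f/q)\}H^2(f,q)$ (Birgé and Massart, 1998, Lemma 5). Here $\sup(f/q_h)\le Cn^2(1+\max_k\eta_k^2)$, which is at most $n^3$ on $\mathcal E$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(n^{-3})$ to the expected divergence. Since $n/K\le N^\gamma$, inequality (12) gives

$$
I\le n^{o(1)}\Big(N+\frac nKN^{1-1/s}\Big)\le n^{o(1)}N^{1+\gamma-1/s}.
$$

Taking $s$ close to $1/\gamma$ proves (i).

If only a fixed number $J$ of eigenvalues are nonzero, then $U_k=W_k=0$ and $\dim\mathcal V\le(\log n)^C$. This proves the finite-dimensional bound mentioned in Section 3.2.

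**Proof of (ii).** Fix a small $\epsilon'>0$, and let $d=\lceil n^{2\epsilon'}\max(1,n_{\rm eff})^{1/\gamma}\rceil$. Since $(n/K)^{1/\gamma}=Kn_{\rm eff}^{1/\gamma}$, part (i) gives $I=o(Kd)$. Let $\mathcal A$ be the event that the loss is at most $d\tau_d^2/10$.

Suppose first that the list is independent of the $\beta_k$. There are at most $n^K$ ways to assign a list element to each subgroup. On $\mathcal A$, one assignment places the standard Gaussian vector $(g_{kj})_{k\le K,\,j\le d}$ within squared distance $Kd/10$ of a point determined by the list. By Anderson's inequality and the Chernoff bound, $\mathcal A$ has probability at most

$$
n^K\Pr(\chi^2_{Kd}\le Kd/10)\le n^Ke^{-Kd/2}\le e^{-Kd/4}.
$$

Under the actual joint law, the data-processing inequality therefore gives

$$
\Pr\nolimits_K(\mathcal A)\le\frac{4(I+\log2)}{Kd}\to0 .
$$

Since $d\tau_d^2\asymp d^{1-\gamma}$, taking $\epsilon'$ small proves (ii).

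**Proof of (iii).** The $\beta_k$ are independent, so $\sum_kI(\beta_k;\mathcal D)\le I(\beta_1,\dots,\beta_K;\mathcal D)$. By (i), the average of these informations is at most $n^{\epsilon'}n_{\rm eff}^{1/\gamma}$. This tends to zero for small $\epsilon'$. Pinsker's and Jensen's inequalities finish the proof. ∎

### S.5 Proof of Corollary 3

For $\kappa<1/(\gamma+1)$, the first statement combines Theorem 1 with Theorem 2(ii). For the remaining $\kappa$, the list $\{0\}$ has loss $O_P(1)$, and Theorem 2(ii) rules out every polynomial rate.

Now suppose the operators are diagonal in a common basis, and let $D=\lceil n_{\rm eff}^{1/\gamma}\rceil$. As in (5), the bound $\sum_{j>D}\beta_{kj}^2\le CD^{1-2b}\log n$ for all $k$ is typical. Hence

$$
\|\hat\beta_k-\beta_k\|_2^2\le CD^a\|\hat\beta_k-\beta_k\|_\Sigma^2+CD^{1-2b}\log n .
$$

Theorem 1 gives the upper bound, because $D^aD^{1-\gamma}=D^{1-2b}$. For the lower bound, repeat the proof of Theorem 2(ii) with the coordinates $\beta_{kj}$, whose variances are of order $j^{-2b}$. ∎
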